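# Sharp Asymptotic Regret Ratios for Empirical Soft Regret on Unpaired Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Soft Regret (ESR), introduced by Tan and Frazier, trains a reward model for binary decisions by comparing each observation with its nearest neighbor under the other action. It was designed so that the *level* of the reward, the part common to both actions, cannot distract training. We ask whether the level of the *fitted model* can. This level affects no decision and cancels from the loss on paired data. On unpaired data, we show that it lets the model abstain during training, and that this changes the limiting decisions.

Under standard complexity conditions and with no smoothness of the rewards, the asymptotic regret of ESR is at most twice the best in the class when contexts have a density. Without a density the factor is $1/\eta$, where $\eta$ bounds the logging probabilities from below. Both constants are sharp for a linear model with noiseless rewards. We also find the exact dependence on the sigmoid steepness $k$. For levels with $s\ge2$ bounded derivatives in dimension $d$, the worst-case regret ratio is $1$ for $k\ll n^{1/d}$, $2$ for $k\asymp n^{1/d}$, $1$ again for $n^{1/d}\ll k\ll n^{s/d}$, and infinite from $n^{s/d}$ on.

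## 1 Introduction

In black-box predict-then-optimize, a model $\hat f_\theta(x,w)$ is fitted to logged actions $x\in\{0,1\}$, contexts $w$ and rewards, and is then used greedily. Tan and Frazier (2024) observe that squared error can spend the model's capacity on a level shift that depends only on $w$. Their ESR loss instead scores the predicted difference between two observations with opposite actions and nearby contexts. They prove asymptotically optimal regret when the two contexts coincide. Their experiments use nearest neighbors, and they leave the theory for that case open.

One might expect the difficulty with nearest neighbors to be that the true reward varies between the two contexts. That error turns out to vanish for all bounded measurable rewards. The difficulty is that the *model* varies. Write

$$\hat f_\theta(x,w)=g_\theta(w)+x\,\delta_\theta(w),$$

and call $g_\theta$ the level and $\delta_\theta$ the contrast. Decisions depend only on the sign of $\delta_\theta$. But if action 1 was logged at $u$ and action 0 at $v$, the loss sees

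$$\delta_\theta(u)+g_\theta(u)-g_\theta(v).$$

The level difference shrinks as the sample grows. However, the optimizer can shrink the contrast equally fast without changing any decision. Wherever the level difference dominates, the predicted winner of a pair is decided by the direction of $u-v$, which acts as a coin flip. A region where the model takes the wrong action is then charged only half of its regret.

We determine exactly how much this costs.

1. **A guarantee for unpaired data.** The regret of ESR is asymptotically within a factor $2$ of the best in the class if contexts have a density, and within $1/\eta$ otherwise (Theorem 5.4). Under Tan and Frazier's margin assumption the factor is $1$.
2. **Sharpness.** Neither $2$ nor $1/\eta$ can be improved, even for the model $\beta^\top w+bx$ (Theorem 5.5).
3. **A phase diagram.** We compute the worst-case ratio for absent, linear and smooth levels (Theorem 5.6). It is monotone neither in the steepness nor in the flexibility of the level. With Tan and Frazier's steepness $k=n^{1/4}\log n$, linear models have ratio $1$ when $d\le3$ and ratio $2$ when $d\ge4$.

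§2 reviews related work and §3 gives the setting. §4 identifies the policy that ESR actually evaluates. §5 states the results, §6 describes the hard instances, and §7 concludes. All proofs are in the appendix.

## 2 Related Work

| Area | Key difference from this paper |
|---|---|
| Black-box predict-then-optimize | Identical vs. nearest-neighbor contexts |
| Matching for policy learning | Rule evaluated at one context vs. model evaluated at two |
| Pairwise losses | Estimation error or exact pairs vs. regret from inexact pairs |
| Randomized classifiers | Chosen randomization vs. randomization created by matching |

*Table 1: Summary of related work.*

### 2.1 Black-box predict-then-optimize

Decision-focused losses such as that of Elmachtoub and Grigas (2022) assume that each observation reveals the cost of every action. Tan and Frazier (2024) drop this assumption, and theirs is the only guarantee for ESR that we know of. It requires paired data and a margin condition that holds uniformly over the model class. That condition fails as soon as the class contains a model with zero contrast, as the usual linear and neural classes do. Our factors $2$ and $1/\eta$ need neither requirement. Our lower bounds lie outside their hypotheses and do not contradict their theorem.

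### 2.2 Matching for policy learning

Wu, Zeng and Wang (2020) and Li and Yan (2024) learn treatment rules from matched outcomes. The latter prove nearly rate-optimal regret under smoothness conditions. These methods evaluate a rule at a single context, so no level is optimized jointly with the rule.

Our technical tools come from the nearest-neighbor literature. Lemma A.1 is the argument of Stone (1977). Lemma A.3 is a total-variation form of the limit law for matching discrepancies in Abadie and Imbens (2006).

### 2.3 Pairwise losses

PairNet (Nagalapatti et al., 2024) applies squared error to prediction differences across nearby units and analyzes the error in the estimated treatment effect. Squared error fixes the scale of the contrast, whereas a steep sigmoid does not. Lee et al. (2026) compare pointwise and pairwise losses for reward learning. The invariance of same-context pairwise losses to the level is well known; see, for example, Modrzejewski and Radzikowski (2026). We quantify its failure when the contexts are only nearly equal.

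### 2.4 Randomized classifiers

A majority vote has at most twice the risk of the corresponding randomized classifier (Langford and Shawe-Taylor, 2002). Our factor 2 rests on the same rounding inequality. What is new is that ESR creates such a randomization, that its minimizer exploits it fully, and that for singular context laws the constant becomes $1/\eta$.

## 3 Model

We observe i.i.d. triples $(y_i,x_i,w_i)\in[0,1]\times\{0,1\}\times[0,1]^d$ for $i=1,\dots,n$. The context law $P$ gives zero mass to every sphere, so distance ties have probability zero. The logging probability $e(w)=\mathbb P(x=1\mid w)$ lies in $[\eta,1-\eta]$ for some $\eta>0$. Let
$$f(x,w)=\mathbb E[y\mid x,w],\qquad \delta=f(1,\cdot)-f(0,\cdot).$$
Both $e$ and $f$ are only assumed measurable. An instance is *noiseless* if $y=f(x,w)$.

A randomized policy $q$ takes action 1 with probability $q(w)$. Its regret is
$$r(q)=\mathbb E[\delta_+(1-q)+\delta_-q]=\mathbb E[\delta_+]-\mathbb E[\delta q],$$
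where $\delta_\pm=\max(\pm\delta,0)$. This functional is affine and 1-Lipschitz on $L^1(P)$.

The models $\hat f_\theta=g_\theta+x\delta_\theta$, $\theta\in\Theta$, are measurable and uniformly bounded. Model $\theta$ deploys $\pi_\theta=\mathbf 1\{\delta_\theta>0\}$. Call it *tie-free* if $P(\delta_\theta=0)=0$. We assume that tie-free models exist and set
$$r^*=\inf\{r(\pi_\theta):\theta\text{ tie-free}\}.$$
For the classes in Theorems 5.5 and 5.6, this equals the infimum over all $\theta$ (see §A.4).

## 4 Methodology

Let $n(i)$ index the nearest context to $w_i$ that has the other action. In the pair $\{i,n(i)\}$, let $u_i$ be the context with action 1 and $v_i$ the context with action 0. Let $D_i$ be the reward at $u_i$ minus the reward at $v_i$. If all logged actions agree, which is exponentially unlikely, set $n(i)=i$, $u_i=v_i=w_i$ and $D_i=0$.

With $\sigma(z)=1/(1+\exp(-z))$ and steepness $k=k_n$, define
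$$M_\theta(u,v)=\hat f_\theta(1,u)-\hat f_\theta(0,v),\qquad h_\theta=\sigma(kM_\theta).$$
Tan and Frazier's loss is
$$L_n(\theta)=\frac1n\sum_{i=1}^n|D_i|\,\sigma\big(-k\operatorname{sgn}(D_i)M_\theta(u_i,v_i)\big)=\frac1n\sum_{i=1}^n\big[(D_i)_+-D_ih_\theta(u_i,v_i)\big].\tag{1}$$
Let $\hat\theta_n$ be any minimizer and let $\hat\pi_n=\pi_{\hat\theta_n}$. Our upper bounds hold equally for $o(1)$-approximate minimizers. Our lower bounds concern exact minimizers over compact classes.

The second form of (1) suggests that ESR evaluates the *effective policy*
$$q_{n,\theta}(w)=\mathbb E[h_\theta(u_1,v_1)\mid w_1=w]$$
in place of $\pi_\theta$. The two are linked by the identity
$$M_\theta(u,v)+M_\theta(v,u)=\delta_\theta(u)+\delta_\theta(v).\tag{2}$$
If $\pi_\theta=1$ at both $u$ and $v$, then $h_\theta(u,v)+h_\theta(v,u)\ge1$. If $\pi_\theta=0$ at both, this sum is at most 1. So the level can hide a decision in one orientation of a pair, but not in both. The regret ratio depends on how evenly the two orientations occur.

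## 5 Theory

Let $N_\Theta(\epsilon)$ be the sup-norm covering number of the model class.

**Assumption 5.1.** $k_n\to\infty$, and $\log N_\Theta(\epsilon/k_n)=o(n)$ for every $\epsilon>0$.

**Assumption 5.2.** The class $\{\pi_\theta\}$ has finite VC dimension.

Both hold for linear models and for ReLU networks of fixed size, provided that the weights are bounded, $k_n\to\infty$ and $\log k_n=o(n)$. We say that events hold *with overwhelming probability* if they fail with probability at most $\exp(-cn)$ for some $c>0$ and all large $n$.

**Proposition 5.3.** Under Assumption 5.1 there are random variables $C_n$, not depending on $\theta$, such that for every $\epsilon>0$, with overwhelming probability,
$$\sup_\theta|L_n(\theta)-C_n-r(q_{n,\theta})|\le\epsilon.$$

**Theorem 5.4.** Under Assumption 5.1, for every $\epsilon>0$, with overwhelming probability,
$$r(\hat\pi_n)\le C\,r^*+\epsilon,$$
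where

- (a) $C=1/\eta$ if Assumption 5.2 holds;
- (b) $C=2$ if Assumption 5.2 holds and $P$ has a density;
- (c) $C=1$ if $\lim_{\rho\downarrow0}\sup_\theta P(|\delta_\theta|<\rho)=0$.

The condition in (c) is Tan and Frazier's margin assumption. Their conclusion therefore extends to unpaired data with arbitrary bounded rewards. By (a), no margin is needed when $r^*=0$.

We next show that (a) and (b) are sharp. We write $a_n\ll b_n$ for $a_n/b_n\to0$, $a_n\gtrsim b_n$ for $\liminf a_n/b_n>0$, and $a_n\asymp b_n$ when $a_n\gtrsim b_n\gtrsim a_n$. From here on, $k_n\to\infty$ and $\log k_n=o(n)$.

**Theorem 5.5.** Consider the models $\beta^\top w+bx$ with $\|\beta\|_2\le1$ and $|b|\le1$.

- (a) Let $d\ge1$, $k_n\gtrsim n^{1/d}$ and $1<\kappa<2$. There is a noiseless instance with $e\equiv1/2$, a bounded density and $r^*>0$ such that $\mathbb P\big(r(\hat\pi_n)=\kappa r^*\big)\to1$.
- (b) Let $d=1$, $0<\eta\le1/2$ and $1<\kappa<1/\eta$. There are a noiseless instance with $e\equiv\eta$ and $r^*>0$, and a polynomial schedule $k_n$, such that $\mathbb P\big(r(\hat\pi_n)=\kappa r^*\big)\to1$ along a subsequence.

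Finally, we isolate the role of the level. Consider the classes
$$\{g(w)+x\,b^\top\varphi(w):\ g\in\mathcal G,\ \|b\|_2\le1\},\tag{3}$$
where $\varphi$ is a bounded, measurable, finite-dimensional feature map with first coordinate 1. The available policies do not depend on $\mathcal G$.

The *regret ratio* of $(\mathcal G,k_n)$ is the infimum of all $C\ge1$ such that $r(\hat\pi_n)\le Cr^*+o_{\mathbb P}(1)$ for every $\varphi$, every instance with a density, and every choice of minimizers. It is infinite if no such $C$ exists.

Let $\mathcal G_{\rm lin}=\{\beta^\top w:\|\beta\|_2\le1\}$. For an integer $s\ge2$, let $\mathcal G_s$ be the uniform closure of the $C^s$ functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,s$ are bounded by 1 in absolute value.

**Theorem 5.6.** For all $d\ge1$ and $s\ge2$, the regret ratio is as follows.

| Level class | $k_n\ll n^{1/d}$ | $k_n\asymp n^{1/d}$ | $n^{1/d}\ll k_n\ll n^{s/d}$ | $k_n\gtrsim n^{s/d}$ |
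|---|:-:|:-:|:-:|:-:|
| $\{0\}$ | 1 | 1 | 1 | 1 |
| $\mathcal G_{\rm lin}$ | 1 | 2 | 2 | 2 |
| $\mathcal G_s$ | 1 | 2 | 1 | $\infty$ |

The return to 1 in the last row has a simple cause. In that range, a smooth level can abstain on nearly all of a policy's errors and almost nowhere else. Every policy then receives the same 50% discount, so their ranking is restored. The factor 2 arises when some errors can be hidden and others cannot.

The first row gives a remedy for the classes (3). Evaluating both predictions of a pair at $u_i$ removes the level and gives ratio 1 in every column. The resulting loss is a sigmoid version of the matched-learning objectives of §2.2.

## 6 Examples

All our lower bounds use one family of noiseless instances, which we analyze exactly.

### 6.1 Two blocks

Let $A=[0,1/4]^d$ and $B=[3/4,1]^d$. Let $P=(1-t)P_A+tP_B$, where $0<t\le1/2$ and $P_A,P_B$ are supported on $A,B$. Fix $\kappa>1$, put $\alpha=t/(2\kappa)$, and set
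$$f(0,\cdot)=\tfrac12,\qquad\delta=\frac{\alpha}{1-t}\ \text{ on }A,\qquad\delta=-\frac{\kappa\alpha}{t}\ \text{ on }B.$$
These rewards extend smoothly to the cube. If $q^A$ and $q^B$ are the means of $q$ under $P_A$ and $P_B$, then
$$r(q)=\alpha\,(1-q^A+\kappa q^B).\tag{4}$$

The contrast is a constant $b\in[-1,1]$. Choosing $b\le0$ gives regret $r^*=\alpha$, and choosing $b>0$ gives regret $\kappa\alpha$. Since $\mathbb E\delta<0$, ESR on paired data eventually chooses correctly. When $e$ is constant, so does ordinary least squares of $y$ on $(1,w,x)$.

### 6.2 How the level hides a block

Make $A$ dense and $B$ sparse, so that matches are much closer in $A$. A linear level can then be negligible on $A$ and dominant on $B$. With $b>0$, this gives $q^A\approx1$ and $q^B\approx1/2$. The apparent regret is $\kappa\alpha/2$, which beats $\alpha$ whenever $\kappa<2$.

For a singular $P_B$, the match can lie to the left of nearly every point. An increasing level then predicts that observation $i$ beats its match, whichever action it took. This gives $q^B\approx\mathbb P(x=1)=\eta$, and so the factor $1/\eta$.

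When $k_n\gtrsim n^{s/d}$, a smooth level can interpolate nearly all pairs in a sparse block $B$. The errors there then cost almost nothing.

## 7 Conclusion and Future Work

A part of the model that influences no decision can determine which policy ESR learns. We found the exact worst-case cost of this effect and the steepness thresholds at which it appears.

Our results are asymptotic in fixed dimension. The lower bounds $1/\eta$ and $\infty$ are proved along subsequences of sample sizes, which is enough to rule out better guarantees. We ran no numerical experiments and make no claim about the size of the effect on particular datasets. Natural next questions are finite-sample rates, the sharp constant for more than two actions, and whether gradient descent finds the abstaining solutions.

## A Proofs

We use three standard facts.

- **Stone's lemma** (Stone, 1977; Devroye et al., 1996). In a finite subset of $\mathbb R^d$ without distance ties, each point is among the $m$ nearest neighbors of at most $m\gamma_d$ others. The constant $\gamma_d$ depends only on $d$.
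- **VC classes.** A class of indicators with finite VC dimension is totally bounded in $L^1(P)$ for every $P$.
- **Entropy** (Kolmogorov and Tikhomirov, 1959). The sup-norm $\epsilon$-covering number of $\mathcal G_s$ has logarithm at most $C_{d,s}\,\epsilon^{-d/s}$.

We write $V_d$ for the volume of the unit ball and $z^{(1)}$ for the first coordinate of $z$.

### A.1 Nearest-neighbor lemmas

Let $w_{(j)}$ be the $j$th nearest of $w_2,\dots,w_n$ to $w_1$. Let $J_i$ be the rank of $w_{n(i)}$ among the neighbors of $w_i$, with $J_i=\infty$ if all actions agree. The actions are independent given the contexts, so for $m<n$,
$$\mathbb P(J_i>m\mid w_1,\dots,w_n)\le(1-\eta)^m.\tag{5}$$

**Lemma A.1.** Let $\Phi$ be uniformly bounded and totally bounded in $L^1(P)$. Let $w'$ be $u_1$, $v_1$, or $w_{(j)}$ for fixed $j$. Then $\sup_{\phi\in\Phi}\mathbb E|\phi(w')-\phi(w_1)|\to0$.

*Proof.* Since $w_{(j)}\to w_1$ in probability, the claim for $w_{(j)}$ holds for each continuous $\phi$. Exchangeability and Stone's lemma give $\mathbb E|\psi(w_{(j)})|\le j\gamma_d\,\mathbb E|\psi(w_1)|$ for every measurable $\psi$. Approximating $\Phi$ in $L^1(P)$ by finitely many continuous functions proves the claim for $w_{(j)}$. On $\{J_1\le m\}$, both $u_1$ and $v_1$ belong to $\{w_1,w_{(1)},\dots,w_{(m)}\}$. Apply (5) and let $m\to\infty$. ∎

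**Lemma A.2.** For each $\epsilon>0$ there are $c>0$ and $n_0$, depending only on $\epsilon,d,\eta$, with the following property. Let $H$ be a measurable $[-1,1]$-valued function of two observations, and let $H_i$ be its value at observations $i$ and $n(i)$. Then for $n\ge n_0$,
$$\mathbb P\Big(\Big|\frac1n\sum_iH_i-\mathbb EH_1\Big|>\epsilon\Big)\le4\exp(-cn).$$

*Proof.* Choose $m$ with $(1-\eta)^m\le\epsilon/4$. Put
$$S=\frac1n\sum_iH_i\mathbf 1\{J_i\le m\},\qquad S'=\frac1n\sum_i\mathbf 1\{J_i>m\}.$$
By (5), the deviation is at most $|S-\mathbb ES|+|S'-\mathbb ES'|+\epsilon/2$. The $i$th summand of either sum depends only on observation $i$ and its $m$ nearest neighbors. By Stone's lemma, resampling one observation almost surely changes at most $1+2m\gamma_d$ summands. The Doob martingales of $S$ and $S'$ therefore have increments bounded by $2(1+2m\gamma_d)/n$. Apply the Azuma–Hoeffding inequality to each. ∎

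**Lemma A.3.** Suppose $P$ has density $p$, and put $p_1=pe$ and $p_0=p(1-e)$. Then $(x_1,w_1,n^{1/d}(w_{n(1)}-w_1))$ converges in total variation to the law with density
$$F(x,w,z)=p_x(w)\,p_{1-x}(w)\exp\big(-p_{1-x}(w)V_d\|z\|^d\big).$$
Moreover, the total variation distance between $(u_1,v_1)$ and $(v_1,u_1)$ tends to zero.

*Proof.* Let $\rho=n^{-1/d}$. On the event that both actions occur, the triple has sub-probability density
$$F_n(x,w,z)=\frac{n-1}n\,p_x(w)\,p_{1-x}(w+\rho z)\Big(1-\int_{\|w'-w\|\le\rho\|z\|}p_{1-x}(w')\,dw'\Big)^{n-2}.$$
By $L^1$-continuity of translations and Lebesgue differentiation, $F_n\to F$ in measure on bounded sets. Since $p_0$ and $p_1$ vanish together, $F$ has total mass 1. Scheffé's lemma gives $\|F_n-F\|_1\to0$.

Swapping the two contexts is the measure-preserving involution $(w,z)\mapsto(w+\rho z,-z)$. By approximation with continuous compactly supported functions, $F(x,w+\rho z,-z)\to F(x,w,-z)=F(x,w,z)$ in $L^1$. Hence the swap changes $F_n$ by $o(1)$ in $L^1$. ∎

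**Lemma A.4.** Let $c_0=1/2$ if $P$ has a density and $c_0=\eta$ otherwise. Let $\Phi$ be a class of $[0,1]$-valued functions that is totally bounded in $L^1(P)$. Then
$$\mathbb E\,\ell(u_1,v_1)\ge c_0\,\mathbb E\phi(w_1)-o(1),$$
uniformly over $\phi\in\Phi$ and measurable $[0,1]$-valued $\ell$ satisfying
$$\ell(u,v)+\ell(v,u)\ge\min\{\phi(u),\phi(v)\}\quad\text{for all }u,v.$$

*Proof.* With a density, Lemma A.3 gives $2\,\mathbb E\ell(u_1,v_1)\ge\mathbb E\min\{\phi(u_1),\phi(v_1)\}-o(1)$. Lemma A.1 finishes this case.

In general, write $e=e(w_1)$ and $\mu=\min(e,1-e)$. Given all contexts, the event $\{x_1=1,J_1=j\}$ has probability
$$e(w_1)\,\big(1-e(w_{(j)})\big)\prod_{i<j}e(w_{(i)}).$$
By Lemma A.1, this is $e^j(1-e)+o(1)$ in $L^1$. On this event, $(u_1,v_1)=(w_1,w_{(j)})$.

Similarly, $\{x_1=0,J_1=j\}$ has conditional probability $(1-e)^je+o(1)$, and on it $(u_1,v_1)=(w_{(j)},w_1)$. Both leading terms are at least $\mu^j(1-\mu)$. So for fixed $m$,
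$$\begin{aligned}\mathbb E\ell(u_1,v_1)&\ge\sum_{j=1}^m\mathbb E\Big[\mu^j(1-\mu)\min\{\phi(w_1),\phi(w_{(j)})\}\Big]-o(1)\\&=\mathbb E\big[\mu(1-\mu^m)\phi(w_1)\big]-o(1)\ \ge\ \eta(1-2^{-m})\,\mathbb E\phi(w_1)-o(1).\end{aligned}$$
Let $m\to\infty$. ∎

### A.2 Proofs of Proposition 5.3 and Theorem 5.4

*Proof of Proposition 5.3.* Conditioning on all contexts and actions, and then using Lemma A.1, gives uniformly in $\theta$
$$\mathbb E[D_1h_\theta(u_1,v_1)]=\mathbb E\big[(f(1,u_1)-f(0,v_1))h_\theta(u_1,v_1)\big]+o(1)=\mathbb E[\delta q_{n,\theta}]+o(1).$$
Also, $\|h_\theta-h_{\theta'}\|_\infty\le(k/2)\|\hat f_\theta-\hat f_{\theta'}\|_\infty$. So $\{h_\theta\}$ has an $\epsilon/4$-net of size $\exp(o(n))$. Apply Lemma A.2 to $H_i=D_ih_\theta(u_i,v_i)$ with tolerance $\epsilon/4$, and take a union bound over the net. By (1), the claim holds with $C_n=\frac1n\sum_i(D_i)_+-\mathbb E\delta_+$. ∎

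Consequently, for every $\epsilon>0$, with overwhelming probability,
$$r(q_{n,\hat\theta_n})\le\inf_\theta r(q_{n,\theta})+\epsilon.\tag{6}$$

*Proof of Theorem 5.4.* The model class is totally bounded in sup norm. By Lemma A.1,
$$\zeta_n:=\sup_\theta\mathbb E|M_\theta(u_1,v_1)-\delta_\theta(w_1)|\to0.$$
For any $\rho>0$, Markov's inequality gives
$$\|q_{n,\theta}-\pi_\theta\|_{L^1(P)}\le P(|\delta_\theta|<2\rho)+\zeta_n/\rho+\sigma(-k\rho).$$
Thus $q_{n,\theta}\to\pi_\theta$ for each tie-free $\theta$, and
$$\limsup_n\,\inf_\theta r(q_{n,\theta})\le r^*.\tag{7}$$
Under the condition in (c), the convergence is uniform in $\theta$. Then (6) and (7) prove (c).

For (a) and (b), apply Lemma A.4 with
$$\phi=\delta_-\pi_\theta,\qquad\ell(u,v)=\min\{\delta_-(u),\delta_-(v)\}\,h_\theta(u,v).$$
Its hypotheses follow from (2) and Assumption 5.2. Since $w_1\in\{u_1,v_1\}$, we get $\mathbb E[\delta_-q_{n,\theta}]\ge c_0\,\mathbb E[\delta_-\pi_\theta]-o(1)$. Repeat this with $\delta_+$, $1-\pi_\theta$ and $1-h_\theta$, and add the two bounds. Uniformly in $\theta$,
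$$c_0\,r(\pi_\theta)\le r(q_{n,\theta})+o(1).\tag{8}$$
Combining (6), (7) and (8) completes the proof. ∎

### A.3 Proof of Theorem 5.5

We use the instances of §6.1 and write $q$ for $q_{n,\theta}$. Since $\sigma'$ is even and decreases on $[0,\infty)$,
$$z\mapsto\sigma(z_0+z)+\sigma(z_0-z)\ \text{ is nondecreasing on }[0,\infty)\text{ when }z_0\le0.\tag{9}$$
For $b\le0$ and any level, Lemma A.4 therefore applies with $\phi=2\sigma(kb)\mathbf 1_B$ and $\ell(u,v)=\mathbf 1_B(u)\mathbf 1_B(v)h_\theta(u,v)$. Uniformly over such models,
$$q^B\ge2c_0\,\sigma(kb)-o(1).\tag{10}$$

**Part (a).** Fix $\lambda>0$ with $k\ge\lambda n^{1/d}$ for large $n$. Let $e\equiv1/2$, let $P_B$ be uniform on $B$, and let $P_A$ be uniform on $[0,a]^d$ with $a\le1/4$.

Let $Z$ have the symmetric density $\exp(-V_d\|z\|^d)$. By Lemma A.3, given the block of $w_1$, the vector $n^{1/d}(u_1-v_1)$ converges in total variation to $\tau_AZ$ or $\tau_BZ$, where
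$$\tau_A=a\Big(\frac2{1-t}\Big)^{1/d}\ \le\ \tau_B=\frac14\Big(\frac2t\Big)^{1/d}.$$

For $T>0$, take $b=T/k$ and $g(w)=\lambda n^{1/d}k^{-1}w^{(1)}$. Then
$$q^A\to\mathbb E\sigma(T+\lambda\tau_AZ^{(1)}),\qquad q^B\to\mathbb E\sigma(T+\lambda\tau_BZ^{(1)}).$$
As $a,t\to0$, these limits tend to $\sigma(T)$ and $1/2$. Put $\Delta=(2-\kappa)/4$ and choose $T$ with $\sigma(-T)<\Delta$. By (4), for all sufficiently small $a$ and $t$,
$$\limsup_n\,\inf_\theta r(q_{n,\theta})\le\alpha(1-\Delta).\tag{11}$$

Now let $b\le0$. Uniformly in $(\beta,b)$,
$$q^A=\mathbb E\sigma\big(kb+kn^{-1/d}\tau_A\beta^\top Z\big)+o(1),$$
and likewise for $B$. The symmetry of $Z$ and (9) give $q^B\ge q^A-o(1)$. Hence $r(q)\ge\alpha-o(1)$ by (4). By (6) and (11), with probability tending to one every minimizer has $b>0$, and so has regret $\kappa r^*$.

**Part (b).** Take $t=1/2$ and $e\equiv\eta$. Since $\kappa\eta<1$, we can choose $T,\epsilon>0$ with
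$$\sigma(-T)+\kappa(\eta+\epsilon)<\min\{1,\tfrac12+\kappa\eta\}.\tag{12}$$

*The instance.* Let $N$ be a large perfect square and $\rho=3^{-N-1}$. Choose an integer $\nu$ with $N^\nu\rho>1$, and set $k_n=n^\nu$. Let $P_A$ and $P_B$ be the laws of
$$\sum_{j\ge2}\xi_j2^{-j^2}\qquad\text{and}\qquad\frac34+\frac14\sum_{m\ge0}\rho^m3^{-I_m}.$$
Here the $\xi_j$ are independent fair bits, and the digits $I_m$ are independent and uniform on $\{1,\dots,N\}$. Both laws are atomless.

*Matches in $A$.* Given $w_1\in A$, with probability tending to one some context with the other action shares its first $\lfloor\frac12\log_2n\rfloor$ bits $\xi_j$. The distance between them is smaller than any power of $1/n$. Hence $q^A=\sigma(kb)+o(1)$ uniformly over the class.

*Matches in $B$.* Suppose the digits of $w$ and $w'$ first differ at index $m$, where they equal $j$ and $j'$. In units of $\rho^m/4$, the difference $w-w'$ is within $3^{-N}/6$ of $3^{-j}-3^{-j'}$. In these units:

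- if $j'>j$, then $w'$ lies to the left of $w$, at a distance in $[3^{-N},3^{-j})$;
- if $j'<j$, the distance exceeds $3^{-j}$;
- points that first differ from $w$ before index $m$, and points of $A$, are at distance greater than 1.

Take $n=N^{m+1/2}$ and condition on $w_1\in B$. Let $j$ be its digit at index $m$. We exclude three events.

1. Another context shares its digits at indices $0,\dots,m$. This has probability at most $N^{-1/2}$.
2. We have $j>N-N^{3/4}$. This has probability at most $2N^{-1/4}$.
3. We have $j\le N-N^{3/4}$, but no context with the other action agrees with $w_1$ before index $m$ and has a larger digit at $m$. Each other observation has these properties with probability at least $\frac\eta2N^{-m-1/4}$. So this event has probability at most $\exp(-\eta N^{1/4}/4)$.

Fix $N$ so that the three bounds sum to at most $\epsilon$. Outside these events, the match of $w_1$ lies to its left at distance at least $3^{-N}\rho^m/4$.

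*Comparison.* Let $m\to\infty$, so that $k\rho^m\to\infty$. Take $\beta=1$ and $b=T/k$. Outside the excluded events, $h_\theta(u_1,v_1)=\mathbf 1\{x_1=1\}+o(1)$. Thus $q^B\le\eta+\epsilon+o(1)$, and $r(q)/\alpha$ is asymptotically at most the left side of (12).

For any model with $b\le0$, (4) and (10) give
$$r(q)/\alpha\ge1-\sigma(kb)+2\kappa\eta\,\sigma(kb)-o(1)\ge\min\{1,\tfrac12+\kappa\eta\}-o(1).$$
By (6) and (12), every minimizer has $b>0$ with probability tending to one along this subsequence. ∎

### A.4 Proof of Theorem 5.6

The classes (3) satisfy Assumption 5.2. They satisfy Assumption 5.1 in every cell of the table except the bottom right one. Every level considered is $\sqrt d$-Lipschitz.

Fix any vector $b$. For all but countably many $\tau$, the function $b^\top\varphi-\tau$ is a positive multiple of a tie-free contrast in (3). Letting $\tau\downarrow0$ and $\tau\uparrow0$ gives
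$$r(\mathbf 1\{b^\top\varphi>0\})\ge r^*,\qquad r(\mathbf 1\{b^\top\varphi\ge0\})\ge r^*.\tag{13}$$

We also use a compactness fact, which underlies the astral space of Dudík et al. (2022). Every sequence $(b_n)$ has a subsequence along which $b_n^\top z$ converges in $[-\infty,\infty]$ for every $z$. This is clear for bounded sequences. Otherwise, pass to a subsequence with $\|b_n\|\to\infty$ and $b_n/\|b_n\|\to b_\infty$. This settles every $z\notin b_\infty^\perp$, and induction on the dimension settles $b_\infty^\perp$.

By dominated convergence, it follows that the class of all functions $\sigma(b^\top\varphi)$ is totally bounded in $L^1(P)$.

**Lemma A.5.** If $\limsup_n r(\sigma(b_n^\top\varphi))\le r^*$, then $r(\mathbf 1\{b_n^\top\varphi>0\})\to r^*$.

*Proof.* It suffices to treat a subsequence along which $b_n^\top\varphi\to\xi$ pointwise in $[-\infty,\infty]$. By (13), $r(\mathbf 1\{\xi>\tau\})\ge r^*$ for all but countably many $\tau$. On the other hand,
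$$\int r(\mathbf 1\{\xi>\tau\})\,\sigma'(\tau)\,d\tau=r(\sigma(\xi))\le r^*.$$
So $r(\mathbf 1\{\xi>\tau\})=r^*$ for almost every $\tau$. Letting $\tau\to0$ from each side gives $r(\mathbf 1\{\xi>0\})=r(\mathbf 1\{\xi\ge0\})=r^*$.

Let $\Pi$ be the orthogonal projection onto the span of $\{\varphi(w):\xi(w)=0\}$. Then $\Pi b_n\to0$. Put $b_n'=b_n-2\Pi b_n$. We have $b_n'^\top\varphi=-b_n^\top\varphi$ on $\{\xi=0\}$, and $b_n'^\top\varphi\to\xi$ everywhere. Hence, pointwise,
$$\mathbf 1\{b_n^\top\varphi>0\}+\mathbf 1\{b_n'^\top\varphi\ge0\}\to\mathbf 1\{\xi>0\}+\mathbf 1\{\xi\ge0\}.$$
Since $r$ is affine, the regrets of the two policies on the left have sum tending to $2r^*$. Each is at least $r^*$ by (13), so each tends to $r^*$. ∎

**First row and first column.** In these cells,
$$\sup_{g\in\mathcal G}k|g(u_1)-g(v_1)|\to0\quad\text{in probability}.$$
This is trivial for $\mathcal G=\{0\}$. For $k\ll n^{1/d}$ it follows from Lemma A.3. By Lemma A.1, we then have $q_{n,\theta}-\sigma(kb^\top\varphi)\to0$ in $L^1(P)$, uniformly in $\theta$. By (6) and (7), the fitted coefficient $\hat b_n$ satisfies $r(\sigma(k\hat b_n^\top\varphi))\le r^*+o_{\mathbb P}(1)$. Lemma A.5 gives $r(\hat\pi_n)\to r^*$ in probability.

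**The entries equal to 2.** The upper bounds are Theorem 5.4(b). The lower bounds for $\mathcal G_{\rm lin}$ are Theorem 5.5(a).

For $\mathcal G_s$ with $\lambda\le kn^{-1/d}\le\Lambda$, use the instance from that proof. The model that gave (11) has its level in $\mathcal G_s$, so (11) still holds. Uniformly over $g\in\mathcal G_s$ and $b\le0$,
$$q^A\le\sigma(kb)+\mathbb E\min\{1,\sqrt d\,\Lambda\tau_A\|Z\|\}+o(1).$$
Choose $a$ so small that the expectation is at most $\Delta/2$. By (10), $q^B\ge\sigma(kb)-o(1)$. So $r(q)\ge\alpha(1-\Delta/2)-o(1)$ whenever $b\le0$. By (6), every minimizer has $b>0$ with probability tending to one. This works for every $\kappa\in(1,2)$.

**Smooth levels with $n^{1/d}\ll k\ll n^{s/d}$.** Fix $\epsilon>0$ and a tie-free contrast $\delta^\circ$ in (3), with policy $\pi^\circ$. Let $S=\{\delta\delta^\circ<0\}$, so that $r(\pi^\circ)=\mathbb E[|\delta|\mathbf 1_S]$.

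Choose compact sets $S_1\subset S$ and $S_0\subset S^c$ with $P(S_0\cup S_1)\ge1-\epsilon$. Choose a smooth function $\chi$ that equals 1 near $S_1$ and 0 near $S_0$. For small $c>0$, the level $g(w)=c\,w^{(1)}\chi(w)$ belongs to $\mathcal G_s$. Pair it with the contrast $T_n\delta^\circ/k$, where $T_n=(kn^{-1/d})^{1/2}\to\infty$.

Outside an event of vanishing probability,
$$kM_\theta(u_1,v_1)=\begin{cases}T_n\,\delta^\circ(u_1),&w_1\in S_0,\\ c\,T_n^2\,n^{1/d}(u_1-v_1)^{(1)}+O(T_n),&w_1\in S_1.\end{cases}$$
By Lemma A.1, $q\to\pi^\circ$ in $L^1$ on $S_0$, where $\pi^\circ$ has no regret. By Lemma A.3, the limiting conditional law of $n^{1/d}(u_1-v_1)$ given $w_1$ is symmetric and has a density. So $q\to1/2$ in $L^1$ on $S_1$. Therefore $\limsup r(q)\le r(\pi^\circ)/2+\epsilon$.

Since $\epsilon$ and $\delta^\circ$ were arbitrary,
$$\limsup_n\,\inf_\theta r(q_{n,\theta})\le r^*/2.$$
Together with (6) and (8), this gives $r(\hat\pi_n)\le r^*+o_{\mathbb P}(1)$.

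**Smooth levels with $k\gtrsim n^{s/d}$.** Fix any $\kappa>1$. Use §6.1 with $e\equiv1/2$ and $P_B$ uniform on $B$. We will choose $t$ and a density for $P_A$ so that, along a subsequence, every minimizer has $b>0$ with probability bounded away from zero. This shows that the ratio is at least $\kappa$.

Let $\mathcal E$ be the event that each block contains both actions. Then $\mathbb P(\mathcal E^c)\le4(1-t/2)^n$. On $\mathcal E$, every match stays in its block, and
$$L_n(\theta)=\frac{\alpha}{n(1-t)}\sum_{w_i\in A}\big(1-h_\theta(u_i,v_i)\big)+\frac{\kappa\alpha}{nt}\sum_{w_i\in B}h_\theta(u_i,v_i).\tag{14}$$

*Step 1: a model with small loss.* Put $K_n=k(nt)^{-s/d}$ and $\rho=K_n^{-1/(2s)}(nt)^{-1/d}$. Then $\rho\to0$ and $k\rho^s=\sqrt{K_n}$. Call a context in $B$ *isolated* if no other context lies within $2\rho$ of it.

Fix a smooth $\psi$ supported in the unit ball, with partial derivatives of orders $0,\dots,s$ bounded by 1 and with $\psi(0)=c_1>0$. Set
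$$g(w)=\rho^s\sum_{w_i\text{ isolated},\ x_i=0}\psi\Big(\frac{w-w_i}\rho\Big),\qquad b=\frac{c_1\rho^s}2.$$
The bumps have disjoint supports, so $g\in\mathcal G_s$ for large $n$. On $\mathcal E$, we have $kM_\theta=c_1\sqrt{K_n}/2$ for every pair in $A$. We have $kM_\theta=-c_1\sqrt{K_n}/2$ for every pair in $B$ whose $v_i$ is isolated.

The expected number of non-isolated contexts in $B$ is at most
$$(nt)^2\,4^dV_d(2\rho)^d=nt\,8^dV_dK_n^{-d/(2s)}.$$
By Stone's lemma, each belongs to at most $1+m\gamma_d$ pairs with $J_i\le m$. Bounding the remaining pairs by (5) and using (14), we get for large $n$
$$\mathbb E\min_\theta L_n(\theta)\le\alpha\,\omega(K_n)+4(1-t/2)^n,\tag{15}$$
where
$$\omega(K)=(1+\kappa)\,\sigma(-c_1\sqrt K/2)+\kappa\inf_{m\ge1}\big[(1+m\gamma_d)8^dV_dK^{-d/(2s)}+2^{-m}\big].$$
The function $\omega$ decreases to 0 as $K\to\infty$, and it does not depend on $t$ or $P_A$.

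After passing to a subsequence, $kn^{-s/d}$ either tends to infinity or stays bounded. We treat the two cases in turn.

*Step 2: $kn^{-s/d}\to\infty$.* Take $t=1/2$. Let $\zeta_n\to0$ be the right side of (15), and put $\epsilon_n=(\zeta_n+1/n)^{1/2}$. Pass to a further subsequence with $k_n\ge4$ and $\sum\epsilon_n\le1$. Let $P_A$ be the mixture of the uniform laws on the cubes $Q_n=[0,1/k_n]^d$, with weights proportional to $\epsilon_n$. This law has a density, and $P(Q_n)\ge\epsilon_n/2$.

Since $n\epsilon_n\to\infty$, with probability tending to one $Q_n$ contains at least $n\epsilon_n/4$ contexts, including both actions. For these contexts $\|u_i-v_i\|\le\sqrt d/k$, so $kM_\theta(u_i,v_i)\le d$ whenever $b\le0$. By (14), with probability tending to one,
$$\min_{\theta:\,b\le0}L_n(\theta)\ge\alpha\,\sigma(-d)\,\epsilon_n/2.$$
By (15) and Markov's inequality, $\min_\theta L_n(\theta)=o_{\mathbb P}(\epsilon_n)$. So every minimizer has $b>0$ with probability tending to one.

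*Step 3: $0<\lambda\le kn^{-s/d}\le\Lambda$.* Choose $t$ so that $\omega(\lambda t^{-s/d})\le1/20$. By (15) and Markov's inequality, $\min_\theta L_n(\theta)<\alpha/5$ with probability at least $3/4-o(1)$.

Let $P_A$ be uniform on $Q=[0,a]^d$, and set
$$\ell_\theta(u,v)=\mathbf 1_Q(u)\mathbf 1_Q(v)\big(1-h_\theta(u,v)\big).$$
By (2) and Lemma A.4 with $\phi=\mathbf 1_Q$, we have $\mathbb E\ell_\theta(u_1,v_1)\ge1/4-o(1)$, uniformly over models with $b\le0$.

For $g\in\mathcal G_s$, the function $w\mapsto g(aw)$ is a Taylor polynomial of degree $s-1$ with bounded coefficients, plus a remainder in $C'a^s\mathcal G_s$. By the entropy bound, $\{\ell_\theta\}$ has a sup-norm $0.01$-net whose size has logarithm at most
$$C''(a^dk^{d/s}+\log k)\le C''\Lambda^{d/s}a^d\,n+o(n).$$
Here $C'$ and $C''$ depend only on $d$ and $s$.

The exponent in Lemma A.2 does not depend on $P$. So for small enough $a$, a union bound shows that with probability tending to one, all empirical means of the $\ell_\theta$ are within $0.03$ of their expectations. By (14), every model with $b\le0$ then has $L_n(\theta)\ge\alpha/5$ for large $n$. Hence every minimizer has $b>0$ with probability at least $3/4-o(1)$.

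Since $\kappa$ was arbitrary, the ratio is infinite. ∎
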